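# Maximality of meet-closed constraints in finite semilattices: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rehof and Mogensen proved that meet-closed constraints over a finite meet-semilattice, with constants allowed, are solvable in linear time and form a maximal tractable class. For distributive semilattices they found a fixed set of relations which becomes **NP**-complete when any non-meet-closed relation is added. Their proof of this uses Birkhoff's Representation Theorem and Schaefer's Dichotomy Theorem. We replace it by one extremal choice and a direct reduction from hypergraph colouring. The argument applies to every finite meet-semilattice, and the only fixed relation it needs is the graph of the meet operation. Short proofs of the accompanying results on linear time solvability and representability are included.

*Keywords:* Finite semilattices; Constraint satisfiability; Maximal tractability; Hypergraph colouring

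## 1. Introduction

Program analyses often end by solving constraints over a finite semilattice $L$ of program properties, and their designers need to know which forms of constraint they can afford. Rehof and Mogensen [12] answered this question. They showed that the *meet-closed* relations are those expressible by *definite* inequalities, that such inequalities can be solved in linear time, and that the class cannot be enlarged without losing tractability, unless $\mathbf{P}=\mathbf{NP}$.

The last result is the main subject of this paper. It has two forms in [12]. In both, $L$ is a non-trivial finite meet-semilattice, and constraints may mention constants from $L$.

- **(A)** If $L$ is distributive, then the graph $M_L$ of the meet operation and a certain set $\Pi_L$ of binary relations form a meet-closed problem which becomes **NP**-complete when any non-meet-closed relation is added [12, Theorem 14].
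- **(B)** For any $L$ and any non-meet-closed relation $R$, some meet-closed problem, which may depend on $R$, becomes **NP**-complete when $R$ is added [12, Theorem 15].

The proof of (A) embeds $L$ in a boolean cube by Birkhoff's theorem. It then simulates boolean constraints by means of $\Pi_L$ and rules out each tractable case of Schaefer's theorem [13]. Statement (B) has a separate, direct proof. That proof uses three auxiliary relations built from $R$, so it does not yield (A).

We prove one statement which contains both:

- Over every finite meet-semilattice $L$, with constants allowed, $M_L$ together with any non-meet-closed relation $R$ gives an **NP**-complete problem.

The idea is to choose a tuple $m$, as high as possible, above which $R$ has at least two minimal elements. Any two of these elements have meet $m$. If we regard them as colours, the equation $x\sqcap y\sqcap z=m$ says that $x,y,z$ do not all have the same colour. The only outside fact required is the **NP**-completeness of hypergraph 2-colouring.

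Maximality over chains is due to Jeavons and Cooper [7]. See also Jeavons, Cohen and Gyssens [6] on the class of all relations closed under a semilattice operation. The strengthened statement above can be derived from later general theory as well. When $L$ has a top element, it follows from the dichotomy of Larrauri, Mottet and Živný for monoids with added relations [10, Theorem 3.1]. For arbitrary $L$ one can consider operations commuting with the meet, in the manner of Larose and Zádori [9]. An idempotent cyclic operation of this kind must be the meet of its arguments, so the statement follows from the cyclic term theorem of Barto and Kozik [1] and the hardness criterion of Bulatov, Jeavons and Krokhin [2]. Our contribution is thus the proof, which uses no representation theorem, no dichotomy theorem and no theory of polymorphisms.

Section 2 solves definite inequalities, and Section 3 relates them to meet-closed relations. These two sections condense arguments of [12] and are included to make the account complete. The new proof is in Section 4, and it depends only on the definitions at the start of Section 3. Section 5 gives an example from usage count analysis, and Section 6 concludes.

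## 2. Definite problems

Throughout, $L$ is a non-empty finite meet-semilattice with meet $\sqcap$ and least element $\bot$, and $h(L)$ is the largest number of elements in a chain of $L$. Order and meet on $L^k$ are taken coordinatewise.

As in [12], partial functions are handled by adjoining a new top element $\top$, read as "undefined". This gives a lattice $L^\top$. A *monotone function problem* is a pair $\Phi=(L,F)$, where $F$ is a finite set of monotone functions $f:L^{a_f}\to L^\top$, given by tables. A function applied to $\top$ returns $\top$. An *atom* is a variable or a constant from $L$, and *terms* are built from atoms and the functions in $F$. A *valuation* $\rho$ maps variables to $L$. It gives each term $\tau$ a value $[\![\tau]\!]\rho$, which is monotone in $\rho$.

A *definite* constraint set $C$ is a finite set of inequalities $\tau\leqslant A$ with $A$ an atom. It is *simple* if no function applications are nested. Its size $|C|$ counts the occurrences of atoms and function symbols.

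The following algorithm is the worklist iteration of [12], which goes back to Kildall [8] and to Dowling and Gallier [4].

**Theorem 1** (Correctness and complexity). *One algorithm, working uniformly in $\Phi$, finds the least solution of a definite set $C$ or correctly reports that there is no solution. It makes at most $3h(L)\cdot|C|$ tests of simple inequalities, and for fixed $\Phi$ it runs in time $O(|C|)$.*

**Proof.** First make $C$ simple: replace each nested application $\sigma$ by a fresh variable $\beta$, and add $\sigma\leqslant\beta$. Each step adds two symbols, so the size at most triples. An old solution extends to a new one by giving $\beta$ the value of $\sigma$. A new solution restricts to an old one by monotonicity.

Start with $\rho=\bot$ everywhere and all inequalities on a worklist. Repeatedly remove an inequality $\tau\leqslant A$ and test it. If it is violated, let $c=[\![A]\!]\rho\sqcup[\![\tau]\!]\rho$. If $A$ is a constant or $c=\top$, report failure. Otherwise set $\rho(A):=c$, and put on the list every inequality whose left side contains $A$.

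Suppose $s$ is a solution and $\rho\leqslant s$, as holds initially. At a violated inequality we have $[\![A]\!]\rho<c\leqslant[\![A]\!]s$. So failure does not occur, and $\rho\leqslant s$ is preserved. Moreover, after each step all inequalities off the list are satisfied. Hence $\rho$ is the least solution when the list becomes empty.

An inequality enters the list once initially, and at most $h(L)-1$ more times for each variable on its left side. This gives the bound on tests. Indexing the inequalities by their variables gives the time bound. □

## 3. Relational problems

A *relational problem* is a pair $\Gamma=(P,\mathcal S)$, with $P$ a non-empty finite poset and $\mathcal S$ a finite set of relations over $P$. A *constraint* has the form $R(A_1,\dots,A_k)$, where $R\in\mathcal S$ is $k$-ary and each $A_i$ is a variable or a constant from $P$. Its size is $k$, and the size of a finite set of constraints is the sum of their sizes. The problem $\Gamma$-SAT asks whether a given finite constraint set has a solution in $P$.

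A relation $R\subseteq L^k$ is *meet-closed* if $a,b\in R$ implies $a\sqcap b\in R$. A problem $(L,\mathcal S)$ is meet-closed if all its relations are.

### 3.1. Representability

Call $\Gamma$ *representable in definite form* if $P$ is a meet-semilattice and, for some $\Phi=(P,F)$, every constraint set over $\Gamma$ has the same solutions as a definite set over $\Phi$.

**Theorem 2** (Representability).

(1) *A problem $\Gamma=(L,\mathcal S)$ is representable in definite form if and only if it is meet-closed. In that case each constraint set $C$ is represented by a simple definite set of size at most $(r+2)|C|$, where $r$ is the largest arity in $\mathcal S$.*

(2) *Let $\Gamma=(P,\mathcal S)$, and suppose that the order of $P$ is the solution set of some constraint set over $\Gamma$. The following are equivalent:*

- (i) *Every satisfiable constraint set over $\Gamma$ has a least solution.*
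- (ii) *$P$ is a meet-semilattice and $\Gamma$ is meet-closed.*
- (iii) *$\Gamma$ is representable in definite form.*

**Proof.** (1) If $\rho$ and $\rho'$ satisfy $\tau\leqslant A$, then monotonicity gives
$$[\![\tau]\!](\rho\sqcap\rho')\leqslant[\![A]\!]\rho\sqcap[\![A]\!]\rho'=[\![A]\!](\rho\sqcap\rho').$$
So definite sets define only meet-closed relations.

Conversely, let $R\subseteq L^k$ be meet-closed. For $1\leqslant i\leqslant k$ define the monotone function
$$f_i(x)=\bigwedge\{y_i\mid y\in R,\ y\geqslant x\},$$
the empty meet being $\top$. If $x\in R$, then $f_i(x)\leqslant x_i$ for all $i$. If these $k$ inequalities hold, then $R$ has elements above $x$ and their meet is $x$, so $x\in R$. A constraint of size $k$ is therefore equivalent to $k$ simple inequalities, each of size $k+2$.

(2) Part (1) gives (ii) ⇒ (iii), and Theorem 1 gives (iii) ⇒ (i). Assume (i). Let $R$ be either a member of $\mathcal S$ or the unary relation $P$, which is expressed by $\alpha\leqslant\alpha$. Given $a,b\in R$, impose $R(\alpha_1,\dots,\alpha_k)$ together with $c\leqslant\alpha_i$ for every $i$ and every common lower bound $c$ of $a_i$ and $b_i$. Both $a$ and $b$ are solutions, so the least solution $z\in R$ lies below both. Hence $z_i$ is the greatest lower bound of $a_i$ and $b_i$. The case $R=P$ shows that meets exist, and the case $R\in\mathcal S$ shows that $\Gamma$ is meet-closed. □

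## 4. Intractability of extensions

Following [12], call a meet-closed problem $(L,\mathcal S)$ *maximal* if $(L,\mathcal S\cup\{R\})$-SAT is **NP**-complete for every relation $R$ over $L$ which is not meet-closed. Put
$$M_L=\{(x,y,z)\in L^3\mid x\sqcap y=z\}.$$

By a *hypergraph* we mean a finite set of vertices with a set of triples of vertices, called *edges*. A triple may repeat a vertex. A *$q$-colouring* gives each vertex one of $q$ colours so that no edge is monochromatic.

For every fixed $q\geqslant2$, deciding $q$-colourability is **NP**-complete. For $q=2$ this is Set Splitting with sets of size at most three (Lovász [11]; see [5, problem SP4]). To pass from $q$ to $q+1$, add a new vertex $z$ and an edge $(v,v,z)$ for each old vertex $v$.

We first find a set of colours inside any relation which is not meet-closed.

**Lemma 3.** *Suppose $R\subseteq L^k$ is not meet-closed. For $t\in L^k$, let $K(t)$ be the set of minimal elements of $\{x\in R\mid x\geqslant t\}$. Then there is $m\in L^k$ such that $|K(m)|\geqslant2$ and any two distinct elements of $K(m)$ have meet $m$.*

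**Proof.** Take $a,b\in R$ with $a\sqcap b\notin R$. Each of $a$ and $b$ lies above an element of $K(a\sqcap b)$. These two elements differ, since a common one would equal $a\sqcap b$. So we can choose $m$ maximal in $L^k$ subject to $|K(m)|\geqslant2$.

Let $c,d\in K(m)$ be distinct. Then $c\sqcap d\geqslant m$, so $c$ and $d$ are still minimal among the elements of $R$ above $c\sqcap d$. By maximality, $c\sqcap d=m$. □

**Theorem 4** (Intractability of extensions). *Let $L$ be a finite meet-semilattice, and suppose $R\subseteq L^k$ is not meet-closed. Then $(L,\{M_L,R\})$-SAT is **NP**-complete.*

**Proof.** A solution can be guessed and checked, so the problem is in **NP**. Fix $m$ as in Lemma 3 and put $K=K(m)$. Note that $m\notin R$, since otherwise $K=\{m\}$.

We reduce from $|K|$-colourability, and we may assume that every vertex lies in an edge. Give each vertex $v$ a $k$-tuple $x_v$ of variables, and require
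$$R(x_v)\quad\text{for each vertex }v,\qquad\quad x_u\sqcap x_v\sqcap x_w=m\quad\text{for each edge }(u,v,w).\tag{$*$}$$
The $i$th coordinate of an edge equation is written as $M_L(x_{u,i},x_{v,i},y)$ and $M_L(y,x_{w,i},m_i)$, with $y$ a fresh variable. Thus $(*)$ is a constraint set of linear size, computable in polynomial time.

A colouring with colour set $K$ is itself a solution of $(*)$. Indeed, two of the colours on any edge are distinct and so have meet $m$, while the third lies above $m$.

Conversely, take a solution of $(*)$. Each $x_v$ belongs to $R$, and $x_v\geqslant m$ because $v$ lies in an edge. So we can colour $v$ with an element of $K$ below $x_v$. If an edge $(u,v,w)$ had the single colour $c$, then
$$m\leqslant c\leqslant x_u\sqcap x_v\sqcap x_w=m.$$
This would give $m=c\in R$, a contradiction. □

**Corollary 5** (Maximality). *Let $\Gamma=(L,\mathcal S)$ with $M_L\in\mathcal S$. If $\Gamma$ is meet-closed, then it is maximal and $\Gamma$-SAT is solvable in linear time. Otherwise $\Gamma$-SAT is **NP**-complete.*

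**Proof.** Adding relations preserves hardness, so maximality and **NP**-completeness follow from Theorem 4. The time bound follows from Theorems 1 and 2. □

Statements (A) and (B) are special cases. The relation $M_L$ is meet-closed, because $\sqcap$ is associative and commutative. So $(L,\{M_L\})$ serves in (B) for all $R$ at once. The relations of $\Pi_L$ in (A) have the form
$$\{(x,y)\in L^2\mid c\leqslant x\Leftrightarrow d\leqslant y\},$$
with $c,d$ join-irreducible. They are meet-closed, because $c\leqslant x\sqcap x'$ holds exactly when $c\leqslant x$ and $c\leqslant x'$. So $(L,\Pi_L\cup\{M_L\})$ is maximal, whether or not $L$ is distributive.

The uniform problem, in which $\Gamma$ is part of the input, likewise becomes **NP**-hard as soon as one non-meet-closed $R$ is admitted alongside the meet-closed relations. It then contains the fixed problem of Theorem 4.

The role of Lemma 3 can be seen by using $(*)$ with an arbitrary $m=a\sqcap b\notin R$, where $a,b\in R$. That system is satisfiable if the hypergraph is 2-colourable, and only if it is $|R|$-colourable. To conclude hardness one would need the much deeper theorem of Dinur, Regev and Smyth on approximate hypergraph colouring [3]. The maximal choice of $m$ gives the same number of colours in both directions.

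## 5. An application in program analysis

**Example 1.** Usage counts range over the chain $\mathbf 3=\{0<1<\infty\}$, with $1+1=\infty$. In [12, Example 6], inequalities over the meet and the predecessor function are shown to form a maximal problem. The predecessor is used there to define $\Pi_{\mathbf 3}$. By Corollary 5 it can be dropped.

Suppose, for instance, that an analysis also needs the constraint $\infty\leqslant x+y$. For this binary relation,
$$K((0,0))=\{(\infty,0),\ (1,1),\ (0,\infty)\}.$$
The first two tuples have meet $(1,0)$, so $(0,0)$ is too low to serve in Lemma 3. A maximal choice is $m=(1,0)$, with $K(m)=\{(\infty,0),(1,1)\}$. The system $(*)$ then expresses 2-colourability.

## 6. Conclusion

Both intractability theorems of [12] follow from one observation. Every non-meet-closed relation over a finite meet-semilattice has, above a suitable tuple $m$, at least two minimal elements, and these meet pairwise in $m$. The meet operation and constants then suffice to express hypergraph colouring. Consequently, a finite set of relations containing $M_L$, with constants allowed, has a linear time satisfiability problem if it is meet-closed and an **NP**-complete one otherwise.
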